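# Optimal Shrinkage of Variances for Simultaneous Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong and Wang (2007) shrink $G$ sample variances toward their geometric mean, choose the amount of shrinkage to minimize an estimation risk, and use the result in $F$-like statistics. We ask which amount gives the shortest simultaneous confidence intervals for the means, and whether such intervals can be calibrated exactly. The data are independent and normal, each variance has $\nu$ degrees of freedom, and the intervals keep their usual centers. We construct intervals whose expected number of misses equals a given $p$ for every set of variances. When the variances are drawn from a distribution with a Pareto tail of index $\nu_0/2$ and a finite logarithmic moment, the optimal shrinkage parameter tends to $\nu_0/(\nu+\nu_0)$. The typical length is then of order $(G\ln G)^{1/(\nu+\nu_0)}$, against $G^{1/\nu}$ for Bonferroni $t$ intervals. We find the constant and attain it with exact data-driven intervals. No choice of the shrinkage parameter removes the logarithm, but for $\nu\ge2$ a second construction does. It is valid in finite samples and, for every distribution of the variances, misses the same genes with probability tending to one as the Bonferroni intervals of an oracle who knows that distribution. For $\nu=1$ this is impossible.

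*Key words and phrases:* empirical Bayes, $F$-like statistic, familywise error, geometric mean, weighted Bonferroni method.

## 1. INTRODUCTION

A gene expression experiment estimates an effect for each of $G$ genes and leaves only a few degrees of freedom, $\nu$, for each variance. This is costly when the conclusions must hold for all genes at once. The Bonferroni $t$ quantile grows like $G^{1/\nu}$, while the normal quantile grows like $\sqrt{2\ln G}$. For $G=5000$, $\nu=4$ and 95% confidence, they are about 27.8 and 4.4.

The usual remedy is to share information among the variances. Smyth (2004) used an inverse chi-squared prior, in the partially Bayes spirit of Cox (1975). Cui, Hwang, Qiu, Blades and Churchill (2005) shrank toward the geometric mean. Tong and Wang (2007) found the best amount of geometric shrinkage under two estimation losses. Hwang, Qiu and Zhao (2009) gave intervals whose coverage is averaged over a prior. Ignatiadis and Sen (2025) estimated the prior nonparametrically, approximated the oracle $p$-values at a nearly parametric rate, and obtained asymptotic control of the false discovery rate. An absolute error near $G^{-1/2}$, however, says nothing about the tail probabilities of order $1/G$ that simultaneous intervals require.

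Finite-sample results mostly concern tests. Westfall, Kropf and Finos (2004) controlled the familywise error with weights based on total sums of squares, which involve the hypothesized means of all genes. Ignatiadis, Wang and Ramdas (2026) developed a leave-one-out version of such weights for the false discovery rate. Barber and Samworth (2025) studied $p$-values that are valid on average over genes. Ignatiadis and Roquain (2026) used group invariance to control the false discovery rate of moderated $t$ tests. For intervals, Yu and Hoff (2018) kept exact coverage in each group while adapting to a model for the means.

Tong and Wang observed that the best variance estimator need not give the best test, and they calibrated their statistics by permutation. This suggests a question that, to our knowledge, has not been studied: which member of their family is best for simultaneous inference, and how good is it? We show that for Pareto-tailed variances the limiting answer depends only on $\nu$ and the tail index. The best member falls short of the best possible intervals by an explicit power of $\ln G$. For $\nu\geq2$ we close this gap while keeping finite-sample validity.

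Section 2 gives the exact calibration. Section 3 derives and estimates the optimal shrinkage parameter. Section 4 leaves the geometric family, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. EXACT CALIBRATION

Let $Y_g\sim N(\mu_g,\sigma_g^2)$ and $X_g\sim\sigma_g^2\chi^2_\nu$, $g=1,\dots,G$, be independent, where $G\ge3$ and $\nu$ is a positive integer. Here $Y_g$ is an estimated contrast divided by a known design constant, and $X_g$ is the residual sum of squares. We consider intervals $Y_g\pm\sqrt{C_g}$, where $C_g\in[0,\infty]$ is a function of $\mathbf X=(X_1,\dots,X_G)$.

Put $\Delta_g=(Y_g-\mu_g)^2$. Gene $g$ is *missed* if $\Delta_g>C_g$, and $N$ is the number of missed genes. Fix $p\in(0,1)$. We call the intervals *valid* if $EN\le p$ for all variances, and *exact* if $EN=p$ for all variances. Valid intervals have simultaneous coverage at least $1-p$, and the corresponding tests control the familywise error strongly. The Bonferroni $t$ intervals are exact.

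Inverting the $F$-like statistics of Tong and Wang gives

$$C_g=c\,X_{pool}^{\alpha}X_g^{1-\alpha},\qquad X_{pool}=\prod_{g=1}^G X_g^{1/G},\qquad 0\le\alpha\le1. \tag{1}$$

Their bias corrections are common to all genes and are absorbed in $c$. The geometric mean of the $C_g$ is $cX_{pool}$ for every $\alpha$. Thus $\alpha$ affects the volume only through the critical value $c$, which depends on the unknown variances.

Let $a=\nu/2$, $T_g=X_g+\Delta_g$ and $B_g=X_g/T_g$. Then $B_g$ is independent of $T_g$ and is distributed as $B\sim\mathrm{Beta}(a,1/2)$. If $H$ is its distribution function, $H(B_g)$ is the two-sided $t$ test $p$-value at the true mean. With $\beta=\Gamma(a+1/2)/\{\sqrt\pi\,\Gamma(a+1)\}$,

$$\frac{H(b)}{b^a}=a\beta\int_0^1\frac{s^{a-1}}{\sqrt{1-bs}}\,ds\quad\text{increases from }\beta\text{ to }1\text{ on }(0,1]. \tag{2}$$

An *allocation* is a set of measurable functions $\rho_g(\mathbf X)\ge0$ with $\sum_g\rho_g=p$. Define

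$$\bar\rho_g(t)=E_B\,\rho_g(X_1,\dots,X_{g-1},tB,X_{g+1},\dots,X_G), \tag{3}$$

$$C_g=\sup\Big\{d\ge0:\ H\Big(\frac{X_g}{X_g+d}\Big)\ge\bar\rho_g(X_g+d)\Big\}. \tag{4}$$

**Theorem 1.** *(i) For every allocation, the intervals (4) are valid. They are exact if each $\rho_g$ is nondecreasing in $X_g$.*

*(ii) Conversely, take any exact intervals for which each $C_g$ is positive, finite and nondecreasing in $X_g$. Then (4) holds almost everywhere for some allocation.*

Part (i) is a short conditioning argument, related to those of Westfall et al. (2004) and Fithian and Lei (2022). Part (ii) rests on a nonnegative unbiased estimator of the probability of a miss. For a measurable function $c:(0,\infty)\to(0,\infty]$, let

$$h_c(x)=\int_0^x\Big(\frac vx\Big)^{a-1}K\{x-v,c(v)\}\,dv,\qquad K(y,c)=\frac{\sqrt c}{\pi y\sqrt{y-c}}\ \ \text{for }y>c, \tag{5}$$

with $K(y,c)=0$ for $y\le c$.

**Lemma 1.** *For all $t>0$, $Eh_c(tB)=P\{tB+c(tB)<t\}$. Hence $Eh_c(X_g)=P\{\Delta_g>c(X_g)\}$ for every $\sigma_g^2$.*

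The kernel $K$ is the mixing density in Craig's (1991) formula for the normal tail. The lemma is a relative of the Tweedie-type formula of Ignatiadis and Sen (2025). Appendix 1 proves Lemma 1 and Theorem 1.

The allocation $\rho_g=pX_g^\eta/\sum_iX_i^\eta$, $\eta\ge0$, gives exact intervals, and $\eta=0$ gives Bonferroni's. To see informally how it relates to (1), put $t=X_g+d$ and $D=\sum_{i\ne g}X_i^\eta$. If $X_g\ll t$ and $t^\eta\ll D$, the two sides of the inequality in (4) are close to $\beta(X_g/t)^a$ and $pE(B^\eta)t^\eta/D$. Then $C_g$ is nearly proportional to $X_g^{1-\alpha}$, where

$$\alpha=\eta/(a+\eta). \tag{6}$$

Theorem 3 makes this precise at the optimum. From now on $\alpha$ and $\eta$ are linked by (6).

## 3. OPTIMAL SHRINKAGE

To compare lengths we fix $\nu$ and $p$, let $G\to\infty$, and take $\sigma_g^2\stackrel{iid}{\sim}F$. Statements of validity and exactness never use this model. In this section we assume that, for some $c_F>0$ and $a_0=\nu_0/2>0$,

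$$1-F(s)\sim c_Fs^{-a_0}\ \text{ as }s\to\infty,\qquad E|\ln\sigma_1^2|<\infty. \tag{7}$$

The inverse chi-squared prior with $\nu_0$ degrees of freedom is an example.

### 3.1 Optimal Parameter for Simultaneous Intervals

Almost surely $X_{pool}\to x_0=\exp(E\ln X_1)$. We define the benchmark by replacing $X_{pool}$ with this limit, so that (1) becomes

$$C_g=w\,(X_g/x_0)^{1-\alpha}. \tag{8}$$

Let $w_G(\alpha)$ be the value of $w$ for which $EN=p$ under $F$. It is the typical squared half-length, and it is continuous in $\alpha$. Let $\alpha_G^*$ minimize it over $[0,1]$. Define

$$\bar a=a+a_0,\qquad \alpha^*=\frac{\nu_0}{\nu+\nu_0},\qquad \tau=c_FE\{(\chi^2_{\nu+1})^{a_0}\},$$

$$r_G=x_0^{1-\alpha^*}\Big(\frac{\beta\tau\,G\ln G}{p}\Big)^{1/\bar a},\qquad \Lambda(u)=\int_0^1e^{u(s-\alpha^*)}\,ds.$$

The function $\Lambda$ is strictly convex and tends to infinity in both directions. Let $u^*$ be its minimizer. The next result is proved in Appendix 2.

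**Theorem 2.** *Assume (7).*

*(i) For fixed $\alpha\in[0,1]$, $\ln w_G(\alpha)/\ln G\to2\max\{(1-\alpha)/\nu,\ \alpha/\nu_0\}$.*

*(ii) The optimum satisfies*
$$\alpha_G^*=\alpha^*+\frac{\alpha^*(1-\alpha^*)u^*+o(1)}{\ln G},\qquad w_G(\alpha_G^*)\sim\Lambda(u^*)^{1/\bar a}\,r_G.$$

*(iii) Let $c$ and $\alpha$ in (1) depend on the data in any way. If $cX_{pool}/r_G\to0$ in probability, then the simultaneous coverage under $F$ tends to zero.*

By (i), every fixed parameter other than $\alpha^*$ costs a power of $G$. By (iii), no geometric shrinkage rule improves on the order $(G\ln G)^{1/(\nu+\nu_0)}$ for the geometric mean length.

### 3.2 Estimation of the Optimal Parameter

Divide the genes in advance into two halves whose sizes differ by at most one. For a half $A$, let $A'$ be the other half and put $p_A=p|A|/G$. Given a function $h\ge0$ computed from $\{X_i:i\in A'\}$, set

$$\rho_g=p_A\,h(X_g)\Big/\sum_{i\in A}h(X_i),\qquad g\in A, \tag{9}$$

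with $\rho_g=p/G$ if the sum vanishes. Doing this for both halves gives an allocation.

Let $X'_{pool}$ be the geometric mean over $A'$, and let $\hat\alpha$ be the smallest minimizer over $[0,1-1/G]$ of

$$V(\alpha)=(1-\alpha)\ln\Big\{\frac{G}{p|A'|}\sum_{i\in A'}(X_i/X'_{pool})^{\eta}\Big\}. \tag{10}$$

The average in (10) is Tong and Wang's statistic $b(\mathbf Z,-\eta)$, computed on $A'$. Let $\hat\eta$ correspond to $\hat\alpha$, and take $h(x)=x^{\hat\eta}$.

**Theorem 3.** *With this $h$, the intervals defined by (4) and (9) are exact. Under (7), $\hat\alpha-\alpha_G^*=o_P(1/\ln G)$, and for each fixed $g$,*
$$\frac{C_g}{w_G(\alpha_G^*)\,(X_g/x_0)^{1-\alpha_G^*}}\to1\quad\text{in probability.}$$

Appendix 3 gives the proof. For a typical gene, neither ignorance of $F$ nor exactness at every set of variances costs anything to first order.

## 4. SHRINKAGE OUTSIDE THE GEOMETRIC FAMILY

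Now let $F$ be any distribution on $(0,\infty)$, and put $Q(c\mid x)=P(\Delta_1>c\mid X_1=x)$. An oracle who knows $F$ can use the partially Bayes Bonferroni intervals, given by
$$Q(C_g^F\mid X_g)=p/G.$$
For the inverse chi-squared prior, these are Smyth's moderated $t$ intervals with the true hyperparameters. For a point mass, they are the normal intervals with known variance.

### 4.1 Construction

Let $\ell=\lceil\ln\ln G\rceil$, $\delta=1/\ell$ and $c_0=\sqrt{\ln G}$. Let $I_j=((j-1)\delta,j\delta]$ for $j=1,\dots,\ell^2$. Write $h_{j,c}$ for (5) applied to the function that equals the constant $c$ on $I_j$ and is infinite elsewhere. Define

$$\hat M_j(c)=\frac G{|A'|}\sum_{i\in A'}h_{j,c}(X_i),\qquad \hat P_j=\frac1{|A'|}\#\{i\in A':X_i\in I_j\}.$$

Let $\tilde c_j$ be the smallest $c$ in the grid $\{c_0,c_0+\delta,c_0+2\delta,\dots\}$ with $\hat M_j(c)\le p\hat P_j$. It exists because $h_{j,c}(x)=0$ for $c\ge x$. Put $\hat c_j=\max_{i\le j}\tilde c_i$. Let $\hat c(x)=\hat c_j$ on $I_j$ and $\hat c(x)=\infty$ for $x>\ell$. We use $h=h_{\hat c}$ in (9).

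**Theorem 4.** *(i) Let $\nu\ge2$. With this $h$, the intervals (4) are valid, and for every $F$,*

$$E\sum_{g=1}^G\big|Q(C_g\mid X_g)-p/G\big|\to0. \tag{11}$$

*In particular, with probability tending to one they miss exactly the same genes as the oracle intervals.*

*(ii) Let $\nu=1$ and let $F$ be a point mass. No sequence of valid intervals misses the same genes as the oracle intervals with probability tending to one.*

The left side of (11) is the expected number of genes covered by one system and missed by the other. Thus tail probabilities of order $1/G$ are learned with vanishing relative error from $G$ observations, with no assumption on $F$. This is possible because $h_{j,c}\le c^{-1/2}$ when $\nu\ge2$, so many genes contribute to each estimate.

### 4.2 Comparison with Geometric Shrinkage

**Corollary 1.** *Assume (7) and $\nu\ge2$, and let $f$ be the marginal density of $X_1$.*

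*(i) For each fixed $g$, the intervals of Theorem 4 satisfy $C_g/C_g^F\to1$ in probability, and*
$$C_g^F\sim\Big\{\frac{a\alpha^*\beta\tau\,G\,X_g^{a-1}}{p\,f(X_g)}\Big\}^{1/\bar a}.$$

*(ii) Take any intervals with $EN\le p$ under $F$, and a uniformly chosen gene $\gamma$. Every subsequential limit in distribution $R\in[0,\infty]$ of $C_\gamma/C_\gamma^F$ satisfies $E\ln R\ge0$.*

The intervals of Theorem 4 are therefore asymptotically shortest in the sense of (ii), even among intervals that may depend on $F$. Optimal geometric shrinkage is longer by a factor of exact order $(\ln G)^{1/(\nu+\nu_0)}$. Appendix 4 proves Theorem 4 and Corollary 1.

## 5. DISCUSSION

The parameters that are optimal for estimation depend on the whole distribution of the variances. Under (7), the limiting optimum for simultaneous intervals depends on it only through the tail index. This optimum equals the weight that Smyth's arithmetic average gives to the prior variance, although the average here is geometric and no conjugate prior is assumed. It balances the misses caused by accidentally small sample variances against those caused by truly large variances.

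The results require normality, independence across genes and a single contrast per gene. Validity holds in finite samples, but the statements about length are asymptotic, and we report no simulations. The tuning constants in Section 4.1 were chosen for the proof. Since $(\ln G)^{1/(\nu+\nu_0)}$ grows slowly, the simpler intervals of Theorem 3 may be preferable in practice.

## APPENDIX 1: THE PROOF OF LEMMA 1 AND THEOREM 1

[*Proof of Lemma 1*] For $d>c$, the substitution $y=c\cos^2\phi+d\sin^2\phi$ gives
$$\int_0^d\frac{K(y,c)}{\sqrt{d-y}}\,dy=\frac{2\sqrt c}{\pi}\int_0^{\pi/2}\frac{d\phi}{c\cos^2\phi+d\sin^2\phi}=\frac1{\sqrt d}.$$
For $d\le c$ the integral is zero. The density of $tB$ is $k_tx^{a-1}(t-x)^{-1/2}$ on $(0,t)$, for a constant $k_t$. By Tonelli's theorem,
$$Eh_c(tB)=k_t\int_0^tv^{a-1}\int_v^t\frac{K\{x-v,c(v)\}}{\sqrt{t-x}}\,dx\,dv=k_t\int_0^t\frac{v^{a-1}}{\sqrt{t-v}}\,1\{t-v>c(v)\}\,dv.$$
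This is the first claim. Averaging over $t=T_g$ gives the second.

[*Proof of Theorem 1 (i)*] Let $\mathbf X_{-g}$ omit $X_g$, and let $\mathcal A_g=\{H(B_g)<\bar\rho_g(T_g)\}$. The variable $B_g$ is independent of $(T_g,\mathbf X_{-g})$, and $H(B_g)$ is uniform. Hence
$$P(\mathcal A_g)=E\bar\rho_g(T_g)=E\rho_g(\mathbf X),$$
and these probabilities sum to $p$. A miss of gene $g$ implies $\mathcal A_g$, which proves validity.

If $\rho_g$ is nondecreasing in $X_g$, then $\bar\rho_g$ is nondecreasing and the set in (4) is an interval containing zero. Then $\mathcal A_g$ implies $\Delta_g\ge C_g$. Equality has probability zero, so the intervals are exact.

[*Proof of Theorem 1 (ii)*] Fix $\mathbf X_{-g}$, let $c(v)$ be the value of $C_g$ at $X_g=v$, and set $\rho_g(\mathbf X)=h_c(X_g)$. By Lemma 1, $E\sum_g\rho_g=EN=p$ for all variances. The laws of $\mathbf X$ form a complete exponential family, so $\sum_g\rho_g=p$ almost everywhere. Redefine all $\rho_g$ as $p/G$ on the exceptional set. For almost every $\mathbf X_{-g}$ this leaves $\bar\rho_g$ unchanged.

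Since $v+c(v)$ is increasing, Lemma 1 gives $\bar\rho_g(t)=H(v_t/t)$, where $v_t=\sup\{v:v+c(v)<t\}$ and $\sup\emptyset=0$. With $t=X_g+d$, the inequality in (4) says $X_g\ge v_t$. This is equivalent to $d\le c(X_g+)$. The right limit differs from $c(X_g)$ for only countably many values of $X_g$.

## APPENDIX 2: THE PROOF OF THEOREM 2

We drop the gene index. Since $s^{a_0}\{1-F(s)\}$ is bounded, dominated convergence gives the following case of Breiman's (1965) lemma:

$$P(T>t)\sim\tau t^{-a_0},\qquad P(X>t)\sim\tau E(B^{a_0})\,t^{-a_0}. \tag{12}$$

**Lemma 2.** *Let $S>0$ satisfy $P(S>t)\sim\kappa t^{-a_0}$ with $\kappa>0$. Let $\eta=a_0(1+u_G/\ln G)$ with $u_G\to u\in\mathbb R$.*

*(i) If $\ln y_G/\ln G\to z\in(0,1]$, then $P(S^\eta>y_G)=O(1/y_G)$ and*
$$E(S^\eta;S^\eta\le y_G)\sim\kappa\ln G\int_0^ze^{us}\,ds.$$

*(ii) The mean of $n\sim G/2$ independent copies of $S^\eta$ is $\{1+o_P(1)\}\,\kappa\ln G\int_0^1e^{us}ds$.*

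[*Proof*] The function $\kappa(t)=t^{a_0}P(S>t)$ is bounded and tends to $\kappa$, and
$$yP(S^\eta>y)=\kappa(y^{1/\eta})\exp\{u_G\ln y/(\ln G+u_G)\}.$$
This gives the tail bound. It also shows that the truncated mean is $O(1)+\int_1^{y_G}P(S^\eta>y)\,dy$. Substituting $y=G^s$ and using bounded convergence proves (i).

For (ii), truncate at $y_G=G\sqrt{\ln G}$. With probability tending to one, no term is changed. The truncated average has variance $O(y_G\ln G/n)=o(\ln^2G)$, so Chebyshev's inequality applies.

[*Proof of Theorem 2 (i)*] We have $\Delta/X^{1-\alpha}=T^\alpha\cdot(1-B)B^{\alpha-1}$. The two factors are positive and independent. By (12) and (2), they have power tails of indices $a_0/\alpha$ and $a/(1-\alpha)$, where an infinite index means a bounded factor. Let $\theta$ be the smaller index. The product has all positive moments of order less than $\theta$, and its tail is eventually at least a constant times $t^{-\theta}$. Thus its tail is $t^{-\theta+o(1)}$, and $\ln w_G(\alpha)/\ln G\to1/\theta$.

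[*Proof of (ii)*] For the intervals (8), let $N^+$ count the missed genes with $T>x_0+w$, and let $N^-$ count the other missed genes. For fixed $w$ and fixed data,

$$N^+\text{ is nondecreasing in }\alpha,\qquad N^-\text{ is nonincreasing in }\alpha. \tag{13}$$

Indeed, a gene with $T>x_0+w$ is always missed if $X\le x_0$, and its threshold decreases in $\alpha$ if $X>x_0$. A gene with $T\le x_0+w$ is never missed if $X\ge x_0$, and its threshold increases in $\alpha$ if $X<x_0$.

Now let $\eta$ be as in Lemma 2, and let $w=kr_G$ with $k>0$ fixed. A miss is the event
$$B^a(1-B)^{-(a+\eta)}<T^\eta/L,\qquad L=w^{a+\eta}x_0^{-a}.$$
Since $w^{\eta-a_0}\to e^{\alpha^*u}$, we have $L\sim k^{\bar a}e^{\alpha^*u}\beta\tau G\ln G/p$.

Given $T$, the miss probability is $\psi(T^\eta/L)$, where $\psi(y)=P\{B^a(1-B)^{-(a+\eta)}<y\}$. By (2), $\psi(y)\le\min(y,1)$, and $\psi(y)\sim\beta y$ as $y\to0$, uniformly for bounded $\eta$. By Lemma 2, the genes with $T^\eta>G$ contribute to $EN$ at most
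$$G\{E(T^\eta;G<T^\eta\le L)/L+P(T^\eta>L)\}=o(1).$$
On $\{T^\eta\le G\}$, the ratio $T^\eta/L$ tends to zero uniformly. Also, $\eta\ln(x_0+w)/\ln G\to\alpha^*$. Lemma 2 with $z=\alpha^*$ and $z=1$ therefore gives

$$EN^-\to pk^{-\bar a}\int_0^{\alpha^*}e^{u(s-\alpha^*)}ds,\qquad EN^+\to pk^{-\bar a}\int_{\alpha^*}^1e^{u(s-\alpha^*)}ds. \tag{14}$$

Thus $EN\to pk^{-\bar a}\Lambda(u)$. Since $EN$ decreases in $w$, it follows that $w_G(\alpha)/r_G\to\Lambda(u)^{1/\bar a}$.

Suppose instead that $u_G\to+\infty$, allowing $\alpha=1$. By (13), $EN^+$ is eventually at least its value at any fixed $u$. Its limit in (14) is unbounded in $u$, so $EN\to\infty$ for every $k$, and $w_G(\alpha)/r_G\to\infty$. If $u_G\to-\infty$, the same argument applies to $N^-$.

Comparing with the choice $u_G=u^*$ along subsequences shows that the value of $u_G$ belonging to $\alpha_G^*$ tends to $u^*$. Expanding (6) at $\eta=a_0$ completes the proof.

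[*Proof of (iii)*] The intervals (1) have the form (8) with $w=cX_{pool}\{1+o_P(1)\}$. At $\alpha=\alpha^*$ and $w=kr_G$, the counts $N^\pm$ are binomial, with limiting means given by (14) at $u=0$. If both are positive, then by (13) there is a miss for every $\alpha$ and every $w\le kr_G$. The upper limit of the coverage is therefore at most
$$\exp(-pk^{-\bar a}\alpha^*)+\exp\{-pk^{-\bar a}(1-\alpha^*)\}.$$
Let $k\to0$.

## APPENDIX 3: THE PROOF OF THEOREM 3

For $g\in A$, the exponent $\hat\eta$ does not depend on $X_g$. Thus $\rho_g$ is nondecreasing in $X_g$, and exactness follows from Theorem 1.

Write $V(\alpha)=(1-\alpha)\phi\{a\alpha/(1-\alpha)\}$, where $\phi(\eta)$ is the logarithm in (10). Since $\phi$ is convex, so is $V$. Take $\eta=a_0(1+u/\ln G)$ with $u$ fixed. By (12) and Lemma 2,
$$\phi(\eta)=k_G+\ln\int_0^1e^{us}ds+o_P(1),$$
where $k_G\sim\ln G$ does not depend on $u$. Since $\bar a/(a+\eta)=1-\alpha^*u/\ln G+O(\ln^{-2}G)$,
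$$(\bar a/a)V(\alpha)=k_G+\ln\Lambda(u)+o_P(1).$$
Apply this at $u^*$ and $u^*\pm\epsilon$ and use convexity. It follows that $\hat\eta=a_0(1+\hat u/\ln G)$ with $\hat u\to u^*$ in probability. With Theorem 2 (ii), this proves the claim about $\hat\alpha$.

The halves are independent, so it suffices to prove the last claim with $\hat u$ replaced by any deterministic sequence $u_G\to u^*$. By Lemma 2,
$$D=\sum_{i\in A,\,i\ne g}X_i^\eta=\{1+o_P(1)\}\,|A|\,\tau E(B^{a_0})\ln G\int_0^1e^{u^*s}ds.$$
Fix $X_g=x$ and $k>0$, and put $t=x+kr_G(x/x_0)^{1-\alpha^*}$. Then $t^\eta=G^{\alpha^*+o(1)}$, so $t^\eta/D\to0$ in probability and
$$\bar\rho_g(t)=\{1+o_P(1)\}\,p_AE(B^{a_0})t^\eta/D.$$
Moreover, $H(x/t)\sim\beta x^at^{-a}$ and $t^{a+\eta}\sim k^{\bar a}e^{\alpha^*u^*}x^a\beta\tau G\ln G/p$. Therefore
$$H(x/t)/\bar\rho_g(t)\to k^{-\bar a}\Lambda(u^*)\quad\text{in probability.}$$
The ratio decreases in $t$, so $C_g/\{r_G(x/x_0)^{1-\alpha^*}\}\to\Lambda(u^*)^{1/\bar a}$ in probability. Integrate over $x$ and use Theorem 2 (ii).

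## APPENDIX 4: THE PROOF OF THEOREM 4 AND COROLLARY 1

Let $m(x)=\int s^{-a}e^{-x/(2s)}dF(s)$. This function is positive, continuous and decreasing on $(0,\infty)$, and $f(x)$ is proportional to $x^{a-1}m(x)$. With $q(c)=P(\chi_1^2>c)$,
$$m(x)Q(c\mid x)=\int q(c/s)\,s^{-a}e^{-x/(2s)}dF(s).$$

**Lemma 3.** *For $0<x\le x'$ and $c,d\ge0$:*

*(i) $\{m(x')/m(x)\}\,Q(c\mid x')\le Q(c\mid x)\le Q(c\mid x')$;*

*(ii) $Q(c+d\mid x)\ge Q(c\mid x)Q(d\mid x)$;*

*(iii) $GQ(c_0\mid x)\to\infty$.*

[*Proof*] (i) The integral above decreases in $x$, which gives the first inequality. The second holds because the posterior of $s$ has monotone likelihood ratio in $x$.

(ii) The conditional density of $\Delta$ is a mixture of log-convex densities. Hence it and its tail integral $Q(\cdot\mid x)$ are log-convex. A convex function that vanishes at zero is superadditive.

(iii) Choose $s>0$ with $P(\sigma^2\ge s)>0$. Then $Q(c_0\mid x)\ge P(\sigma^2\ge s\mid x)\,q(c_0/s)=G^{-o(1)}$.

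[*Proof of Theorem 4 (i)*] Validity follows from Theorem 1.

*Step 1: concentration.* Let $P_j=P(X\in I_j)$ and $M_j(c)=GP(X\in I_j,\Delta>c)$. By Lemma 1, $E\hat M_j(c)=M_j(c)$. Since $a\ge1$ and $K(y,c)\le1/\{\pi\sqrt{c(y-c)}\}$ for $y>c$, we have $h_{j,c}\le c^{-1/2}$. Thus $\hat M_j(c)$ is a sum of independent terms in $[0,3c^{-1/2}]$. Put $\epsilon=\delta^{a+2}$. Bernstein's inequality gives
$$P\big[|\hat M_j(c)-M_j(c)|>\epsilon\{1+M_j(c)\}\big]\le2e^{-\epsilon^2\sqrt c/8}=O(\epsilon^{-8}c^{-2}).$$
The sum of these bounds over all $j$ and all grid points is $O(\ell^3\epsilon^{-8}/c_0)$, which tends to zero. By Chebyshev's inequality, $\max_j|\hat P_j-P_j|\le\epsilon$ with probability tending to one. We work on the event, determined by $A'$, on which all these deviations are within their bounds.

*Step 2: the normalizing sum.* By the definition of $\tilde c_j$,
$$M_j(\hat c_j)\le M_j(\tilde c_j)\le(pP_j+2\epsilon)/(1-\epsilon).$$
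Summing over $j$ gives $\sum_jM_j(\hat c_j)\le p+o(1)$. Also $h=\sum_jh_{j,\hat c_j}$, so $\sup h\le\ell^2c_0^{-1/2}\to0$.

Fix $g\in A$ and let $D=\sum_{i\in A,\,i\ne g}h(X_i)$. Given $A'$, its mean is at most $p_A+o(1)$, and its variance is at most $\sup h$ times its mean. Hence, for every fixed $\lambda>1$, with probability tending to one,

$$D+\sup h<\lambda^ap_A. \tag{15}$$

Neither $h$ nor $D$ depends on $X_g$.

*Step 3: an upper bound for $C_g$.* Fix $X_g=x$, and let $t>\lambda x+\hat c(\lambda x)$. Since $\hat c$ is nondecreasing, Lemma 1 and (2) give
$$E_Bh(tB)\ge H(\lambda x/t)\ge\lambda^aH(x/t).$$
By (15), $\bar\rho_g(t)\ge p_AE_Bh(tB)/(D+\sup h)>H(x/t)$. For large $G$ we have $\lambda x\in I_j$ for some $j$, and so

$$C_g\le\hat c_j+(\lambda-1)x. \tag{16}$$

*Step 4: comparison with the oracle.* If $\hat c_j=c_0$, then (16) and Lemma 3 (ii) and (iii) give $GQ(C_g\mid x)\ge p$ for large $G$.

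Otherwise $\hat c_j=\tilde c_i>c_0$ for some $i\le j$, and $\hat M_i(\hat c_j-\delta)>p\hat P_i$. By Lemma 3 (i) and Step 1,
$$GP_i\,Q(\hat c_j-\delta\mid j\delta)\ge M_i(\hat c_j-\delta)\ge(pP_i-2\epsilon)/(1+\epsilon).$$
Because $a\ge1$, $P_i$ is at least a constant times $m(\lambda x+1)\delta^a$. Thus $\epsilon/P_i\to0$ uniformly in $i\le j$. Since $j\delta\to\lambda x$, (16) and Lemma 3 (i) and (ii) give
$$GQ(C_g\mid x)\ge p\,\frac{m(\lambda x)}{m(x)}\,Q\{(\lambda-1)x\mid x\}-o(1).$$
The factor multiplying $p$ tends to one as $\lambda\downarrow1$. By bounded convergence, $E\{p-GQ(C_g\mid X_g)\}_+\to0$. This is uniform in $g$, because the genes within a half are exchangeable.

Finally, $\sum_gEQ(C_g\mid X_g)=EN\le p$. The identity $|z|=z+2(-z)_+$ now gives (11).

[*Proof of Theorem 4 (ii)*] By scaling, let $F$ be the point mass at 1. The oracle uses the constant $c_G$ with $Gq(c_G)=p$. Suppose that valid intervals miss the same genes with probability tending to one. Given $\mathbf X$, disagreements occur independently with probabilities $|q(C_g)-p/G|$, so the sum of these probabilities tends to zero in probability. For a uniformly chosen gene $\gamma$, it follows that $Gq(C_\gamma)\to p$ in probability. Since $q(c)\sim\sqrt{2/(\pi c)}\,e^{-c/2}$,

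$$C_\gamma-c_G\to0\quad\text{in probability.} \tag{17}$$

Now let the variances independently equal 4 with probability $\omega$ and 1 otherwise, where
$$\omega=1/\{Gq(c_G/4)\}=O(e^{-3c_G/8}).$$
The likelihood ratio of one $X_i$ against $F$ is $L(x)=1-\omega+\omega e^{3x/8}/2$. Fix $d>0$. Under the new law, the upper limit of $P(\max_iX_i>c_G+d)$ is at most $pe^{-d/2}+e^{-d/8}$. Under $F$,
$$E\{L(X)^2;X\le c_G+d\}\le1+O(\omega^2c_G^{-1/2}e^{c_G/4})=1+O(1/G).$$
The truncated joint likelihood ratio therefore has a bounded second moment. By the Cauchy–Schwarz inequality, followed by $d\to\infty$, the new law of $(\gamma,\mathbf X_{-\gamma})$ is contiguous to its law under $F$.

Contiguity persists when we adjoin an independent $X_\gamma$ with the fixed law $\chi_1^2$ or $4\chi_1^2$. Hence (17) holds under the new law, given either value of $\sigma_\gamma^2$. It follows that
$$EN=G(1-\omega)E\{q(C_\gamma)\mid\sigma^2_\gamma=1\}+G\omega E\{q(C_\gamma/4)\mid\sigma_\gamma^2=4\}\ge p+1-o(1).$$
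This contradicts validity.

[*Proof of Corollary 1*] By the independence of $T$ and $B$, (12) and integration by parts, as $c\to\infty$,
$$f(x)Q(c\mid x)=a\beta x^{a-1}E\{T^{-a}(1-x/T)^{-1/2};T>x+c\}\sim a\alpha^*\beta\tau\,x^{a-1}c^{-\bar a}.$$
Together with (11), this proves (i).

For (ii), write $C^F(x)$ for the oracle value at $x$, and fix $M>0$. For each $x$,
$$\min\big[GQ\{rC^F(x)\mid x\}/p,\ M\big]\to\min(r^{-\bar a},M).$$
The convergence is uniform in $r\in[0,\infty]$, since the functions are monotone and the limit is continuous. We also have $E\{GQ(C_\gamma\mid X_\gamma)\}\le p$. Bounded convergence gives $E\min(R^{-\bar a},M)\le1$, and hence $ER^{-\bar a}\le1$. The inequality $\bar a\ln R\ge1-R^{-\bar a}$ finishes the proof.
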